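# Client Drift Saturates: Sharp Bounds in Mini-Batch Size and Aggregation Frequency for Federated Learning under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated learning (FL) saves communication by letting clients take $\tau$ local steps between aggregations. For $\beta$-smooth losses under the Polyak–Łojasiewicz (PL) condition, existing analyses of FedAvg either shrink the step size $\eta$ as $\tau$ grows or, like the DYNAMITE bound of Liu et al., give an error exponential in $\tau$. This paper proves that the exponential growth stops. For every $\eta\le1/\beta$, the error floor is at most a plateau of relative height $\kappa^{O(\kappa)}$, where $\kappa$ is the condition number, plus a term quadratic in $\tau$. Lower bounds show that the exponential phase, a plateau of height $\kappa^{\Theta(\kappa)}$ and the quadratic term all occur. For $\eta\beta\tau\le1$, we determine the worst-case floor up to universal constants, for arbitrary client weights and batch sizes. This yields a batch assignment that is optimal within a constant factor and can beat the DYNAMITE assignment by a factor of order $\sqrt N$ with $N$ clients.

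**Index Terms**—Federated Learning, Local Updates, Batch Size, Polyak–Łojasiewicz Condition

## 1 Introduction

Federated learning trains a shared model on data that remain on the clients' devices. In its standard algorithm, FedAvg [2], every client takes several stochastic gradient steps and a server then averages the local models. Under limited time and energy, the operator must choose the number $\tau$ of local steps and the batch size $s_i$ of each client. Both choices rely on a bound for the training error.

Liu et al. [1, Theorem 1] give such a bound under the PL condition and build the DYNAMITE algorithm on it. Two difficulties remain. First, the bound grows exponentially in $\tau$. Other nonconvex analyses avoid this growth by reducing the step size, which excludes long local phases. Second, the bound assumes $|F(w)-F(w')|\le\rho\|w-w'\|^2$ for all $w,w'$. This forces $\nabla F=0$, so as stated it covers only constant losses. We drop that assumption and ask: *how does the worst-case error of FedAvg actually depend on the number of local steps and on the batch sizes?* Our **technical contributions** are as follows.

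1) *An error bound that is polynomial in the number of local steps (Section 4.1).* For every $\tau$ and every $\eta\le1/\beta$, the exponential factor can be capped at $(36\kappa)^{2\kappa}$ at the price of a quadratic term. To our knowledge, this is the first subexponential bound for model averaging under the PL condition with a step size independent of $\tau$.

2) *Lower bounds for short and long rounds (Section 4.2).* For short rounds, we match the upper bound in every parameter. For long rounds, we match the quadratic term up to a constant factor, and the exponential phase and the plateau up to a constant in the exponent. The main tool is a lemma that turns any nonnegative smooth function into a PL function by adding one variable.

3) *A near-optimal batch assignment (Section 5).* The noise-induced drift is minimized by a two-thirds power law. Combining it with the proportional rule of [1] minimizes the true worst-case floor for short rounds within a constant factor.

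## 2 Related Work

**Convergence analysis for FL** is most complete for convex losses. The exponential drift function in [1] goes back to Wang et al. [3]. Woodworth et al. [4] obtain a drift term quadratic in $\tau$, with a step size independent of $\tau$, because convex gradient steps are nonexpansive. Convex lower bounds and refinements appear in [5], [6]. Without convexity, the standard analyses require $\eta\beta\tau=O(1)$ [7], [8], and the PL analysis of [9] also couples $\eta$ to $\tau$. Luo et al. [10] relax this restriction under weak convexity, but their step size still decreases with $\tau$. Hou et al. [11, Appendix E.1.3] handle long local phases under the PL condition by using one client at a time, and note that averaging can make the error blow up. We determine the size of this blow-up.

**Choosing batch sizes** requires the correct dependence on each client's noise. The bound in [1] contains only the variance of the aggregated gradient. The bounds in [7], [8] add a drift term involving the largest or the average variance. Our drift term involves the square of the average standard deviation, which can be $N$ times smaller than the average variance. Masiha et al. [12] have shown that a factor $\kappa$ in the noise term is unavoidable in serial PL optimization. The new content of Theorem 2 is the joint dependence on local steps and client parameters.

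**Proof techniques** that we borrow include the virtual average [13], the descent inequality for biased gradients [14], and the pairwise comparison of clients [4]. We also use Łojasiewicz's finite-length argument (see [15]). Balancing exponential separation against exponential convergence is a familiar way to prove Hölder continuity in dynamical systems. The conversion of noise into bias by a non-quadratic loss is due to [5]. Boumal et al. [16] construct PL functions with prescribed minimizers, whereas our lifting lemma prescribes gradients along trajectories.

## 3 Preliminaries and Problem Formulation

### 3.1 Federated learning with heterogeneous batch sizes

Client $i\in\{1,\dots,N\}$ holds $D_i$ samples and has weight $p_i=D_i/\sum_jD_j$. Its loss $F_i:\mathbb R^d\to\mathbb R$ is the mean of its sample losses. The global loss is $F=\sum_ip_iF_i$, with finite infimum $F^*$.

In each of $K$ rounds, all clients start from the global model and take $\tau$ steps
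$$w_i(t+1)=w_i(t)-\eta g_i(t).$$
Here $g_i(t)$ is the mean gradient over $s_i$ uniformly drawn samples. A batch may be drawn with or without replacement, and batches are independent across clients and steps. The server then forms $\sum_ip_iw_i(\tau)$. We write $\Delta_k$ for the expectation of $F-F^*$ at the global model after $k$ rounds.

### 3.2 Resource constraints

For fixed $K$ and $\tau$, the deadline and cost constraints of [1] take the form
$$s_i\in\{1,\dots,\bar s_i\},\qquad \sum_is_i\le S. \tag{1}$$
We assume $N\le S\le\sum_i\bar s_i$. The aim is to minimize the error subject to (1).

Throughout, *$L$-smooth* means having an $L$-Lipschitz gradient. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 4 Training Error Bound Analysis

We keep the remaining assumptions of [1]. Uniform sampling is unbiased, so the constants $\mu$ and $\mu_G$ of that paper can be taken equal to one.

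**Assumption 1** (Smoothness). Every $F_i$ is $\beta$-smooth.

**Assumption 2** (PL condition). For some $0<c\le\beta$, we have $\|\nabla F(w)\|^2\ge2c(F(w)-F^*)$ for all $w$.

**Assumption 3** (Bounded variance). At every $w$, the gradient of one uniformly drawn sample of client $i$ has variance at most $M_i$.

**Assumption 4** (Bounded gradient divergence). We have $\|\nabla F_i(w)-\nabla F(w)\|\le\delta_i$ for all $i$ and $w$.

Put $\kappa=\beta/c$, $q=1-\eta c$, $a=1+\eta\beta$, $\sigma_i=\sqrt{M_i/s_i}$, and
$$V=\sum_ip_i^2\sigma_i^2,\qquad \sigma=\sum_ip_i\sigma_i,\qquad \delta=\sum_ip_i\delta_i,\qquad \nu=\delta+\sqrt{\eta\beta}\,\sigma .$$
Note that $V\le\sigma^2$. We may also assume $\max_ip_i\delta_i\le\delta/2$. Indeed, $\sum_ip_i(\nabla F_i-\nabla F)=0$, so any $p_i\delta_i$ exceeding the sum of the others can be lowered to that sum.

In this notation, the bound of [1] is
$$\Delta_K\le q^{K\tau}\Delta_0+\frac{1-q^K}{1-q}\left(\frac{\beta\eta^2(1-q^\tau)}{2(1-q)}V+\rho\Big[\frac\delta\beta(a^\tau-1)-\eta\delta\tau\Big]^2\right). \tag{2}$$

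### 4.1 The upper bound

**Theorem 1** (Error bound for any number of local steps). *Let Assumptions 1–4 hold and let $0<\eta\le1/\beta$. Define*
$$B_m=\frac1c\Big[\frac{\eta\beta}2V+2\eta\beta(a^{2m-2}-1)\sigma^2+4(a^{m-1}-1)^2\delta^2\Big].$$
*For all $\tau,K\ge1$, both of the following hold:*
$$\Delta_K\le q^{K\tau}\Delta_0+(1-q^{K\tau})B_\tau, \tag{3}$$
$$\Delta_K\le\max\{q^\tau,\tfrac12\}^K\Delta_0+\frac{32\nu^2}{c}\min\big\{e^{2\eta\beta\tau},(36\kappa)^{2\kappa}\big\}+64\,\beta\eta^2\tau^2\nu^2. \tag{4}$$

The proof is in Appendix A.

Bound (3) keeps the contraction of (2) and removes the factor $(1-q^\tau)/(1-q)$ from its limiting variance term. At $\tau=1$ it is the classical SGD bound [17]. Bound (4) is the main improvement: for fixed problem parameters it is $O(\tau^2)$. Its last term does not involve $c$, and its heterogeneity part has the same order as in the convex analysis [4].

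**Intuition of Theorem 1.** Local models can separate exponentially fast, but the PL condition limits how far they still have to travel. After about $\ln\kappa/(\eta c)$ steps, the remaining descent is too short for averaging to undo the progress already made. From then on, heterogeneity and noise add only $O(\eta\nu)$ of displacement per step.

### 4.2 Lower bounds

Fix $\beta,c,\eta,\tau$ and all $p_i,M_i,s_i,\delta_i$. An *instance* consists of datasets, sample losses and an initial point, in any dimension, that satisfy Assumptions 1–4 with these parameters. The *worst-case error floor* is
$$\mathcal E=\sup_{\Delta<\infty}\ \limsup_{K\to\infty}\ \sup\{\Delta_K:\text{instances with }\Delta_0\le\Delta\}.$$
In all our constructions every sample loss is $\beta$-smooth, as [1] requires.

**Theorem 2** (Short rounds). *There is a universal constant $C$ such that, if $\kappa\ge C$ and $\eta\beta\tau\le1$, then*
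$$\mathcal E\asymp\frac1c\Big[\eta\beta V+\eta^2\beta^2(\tau-1)\sigma^2+\eta^2\beta^2(\tau-1)^2\delta^2\Big]. \tag{5}$$

**Theorem 3** (Long rounds). *There is a universal constant $C$ with the following property. Suppose $\kappa\ge C$, $\eta\le1/\beta$ and $\eta\beta\tau>1$. For two clients of equal weight with $\delta_1=\delta_2=\delta$, even with exact gradients,*
$$\mathcal E\gtrsim\frac{\delta^2}{c}\exp\Big(\frac1C\min\{\eta\beta\tau,\ \kappa\ln\kappa\}\Big)+\beta\eta^2\tau^2\delta^2. \tag{6}$$

The proofs are in Appendices B–D. Table 1 combines the three theorems.

**Table 1.** The floor, up to constant factors, for two equally weighted clients with exact gradients, $\tau\ge2$ and $\kappa\ge C$. Here $x=\eta\beta\tau$ and $x_*=\sqrt\kappa\,(36\kappa)^\kappa$.

| Length of a round | Worst-case floor |
|---|---|
| $x\le1$ | $x^2\delta^2/c$ |
| $1<x\le\kappa\ln\kappa$ | $e^{\Theta(x)}\delta^2/c$ |
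| $\kappa\ln\kappa<x\le x_*$ | $\kappa^{\Theta(\kappa)}\delta^2/c$ |
| $x>x_*$ | $x^2\delta^2/\beta$ |

*Remark 1.* The $\sigma^2$ term has no counterpart in (2), and it cannot be omitted. Take $N$ clients with equal weights and equal $\sigma_i>0$, and let $\delta=0$. Then $\sigma^2=NV$, while (2) would give $\mathcal E\le\eta\beta\tau V/(2c)$. For $\tau\ge2$ this contradicts (5) once $N\eta\beta$ is large. Thus (2) does not extend to nonconstant losses for any $\rho$.

*Remark 2.* The transient term in (4) must be weaker than that in (3). No bound $\Delta_K\le q^{K\tau}\Delta_0+b(\tau)$ with subexponential $b$ holds for all instances and all $K$ (Appendix D.4).

## 5 An Offline Batch Assignment

By (5), a good assignment must make both $V$ and $\sigma$ small. Let $\alpha_i=p_i\sqrt{M_i}>0$, and define
$$s_i'=\min\{\bar s_i,\max\{1,\lambda'\alpha_i\}\},\qquad s_i''=\min\{\bar s_i,\max\{1,\lambda''\alpha_i^{2/3}\}\},$$
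where $\lambda'$ and $\lambda''$ are chosen so that each vector sums to $S$. Set $\hat s_i=\lfloor(s_i'+s_i'')/2\rfloor$.

**Theorem 4** (Near-optimal heterogeneous batch sizes). *The assignment $\hat s$ satisfies (1), and it minimizes $V$ and $\sigma^2$ simultaneously within a factor of 4. Under the hypotheses of Theorem 2, $\mathcal E(\hat s)\lesssim\mathcal E(s)$ for every feasible $s$. In contrast, for arbitrarily large $N$ there are parameters for which the assignment $s_i\propto D_i\sqrt{M_i}$ of [1] has $\mathcal E(s)\gtrsim\sqrt N\,\mathcal E(\hat s)$.*

The proof is in Appendix E.

**Implication.** The proportional rule is appropriate when $\tau=1$. When $\eta\beta(\tau-1)$ is of constant order, the noise part of (5) is governed by $\sigma^2$, and the appropriate rule is $s_i\propto(D_i\sqrt{M_i})^{2/3}$. Small clients should then receive more than their proportional share, because their noise biases the local steps before averaging can reduce it.

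## 6 Conclusion

Under the PL condition, the worst-case floor of FedAvg passes through four regimes as the rounds lengthen: quadratic growth, exponential growth, a plateau, and quadratic growth again. For short rounds we have also determined its dependence on every batch size. Two questions remain open. We have not identified the constant in the exponent of the plateau. Also, Theorem 3 concerns heterogeneity between two equally weighted clients, so it does not show that the noise part of (4) is sharp for long rounds.

## References

[1] W. Liu, X. Zhang, J. Duan, C. Joe-Wong, Z. Zhou, and X. Chen, "DYNAMITE: Dynamic interplay of mini-batch size and aggregation frequency for federated learning with static and streaming dataset," arXiv:2310.14906, 2023.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] S. Wang et al., "Adaptive federated learning in resource constrained edge computing systems," *IEEE JSAC*, 2019.

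[4] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," *NeurIPS*, 2020.

[5] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," *AISTATS*, 2022.

[6] K. K. Patel et al., "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[7] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[8] A. Koloskova et al., "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[9] F. Haddadpour and M. Mahdavi, "On the convergence of local descent methods in federated learning," arXiv:1910.14425, 2019.

[10] R. Luo, S. U. Stich, S. Horváth, and M. Takáč, "Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis," *AISTATS*, 2025.

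[11] C. Hou, K. K. Thekumparampil, G. Fanti, and S. Oh, "FedChain: Chained algorithms for near-optimal communication cost in federated learning," *ICLR*, 2022.

[12] S. Masiha, N. Kiyavash, and P. Thiran, "Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions," arXiv:2606.28278, 2026.

[13] S. U. Stich, "Local SGD converges fast and communicates little," *ICLR*, 2019.

[14] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[15] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *JMLR*, 2021.

[16] N. Boumal, C. Criscitiello, and Q. Rebjock, "Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares," arXiv:2604.07972, 2026.

[17] L. Bottou, F. E. Curtis, and J. Nocedal, "Optimization methods for large-scale machine learning," *SIAM Review*, 2018.

## Appendix A: Proof of Theorem 1

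Consider round $k+1$, with local time $t=0,\dots,\tau$, and put $\bar w(t)=\sum_ip_iw_i(t)$. Given the past, the errors $\xi_i(t)=g_i(t)-\nabla F_i(w_i(t))$ are independent and centered, with variances at most $\sigma_i^2$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma 1.** *Let $w^+=w-\eta(\nabla F(w)+b+\xi)$, where $\mathbb E[\xi\mid w,b]=0$. Then*
$$\mathbb EF(w^+)\le\mathbb EF(w)-\frac\eta2\mathbb E\|\nabla F(w)\|^2+\frac\eta2\mathbb E\|b\|^2+\frac{\beta\eta^2}2\mathbb E\|\xi\|^2 .$$

*Proof.* Apply smoothness, take expectations, and use $\eta\beta\le1$ together with the identity $-2\langle g,g+b\rangle+\|g+b\|^2=\|b\|^2-\|g\|^2$ for $g=\nabla F(w)$. ∎

**Lemma 2.** *For $1\le m\le\tau$, we have $\mathbb EF(\bar w(m))-F^*\le q^m\Delta_k+(1-q^m)B_m$.*

*Proof.* For $i\ne j$, let $d_t=\|w_i(t)-w_j(t)\|_{L^2}$. Comparing both local gradients with $\nabla F$ gives
$$d_{t+1}^2\le\big(ad_t+\eta(\delta_i+\delta_j)\big)^2+\eta^2(\sigma_i+\sigma_j)^2 .$$
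Define $X_0=Y_0=0$ and
$$X_{t+1}=aX_t+\eta(\delta_i+\delta_j),\qquad Y_{t+1}^2=a^2Y_t^2+\eta^2(\sigma_i+\sigma_j)^2.$$
Induction and the triangle inequality in the plane give $d_t\le X_t+Y_t$. Solving the recursions and using $a^2-1\ge2\eta\beta$, we get
$$\beta d_t\le(\delta_i+\delta_j)(a^t-1)+(\sigma_i+\sigma_j)\sqrt{\eta\beta(a^{2t}-1)/2}.$$

The average $\bar w$ takes a step as in Lemma 1, with noise variance at most $V$ and bias $b_t=\sum_ip_i[\nabla F_i(w_i(t))-\nabla F_i(\bar w(t))]$. By Minkowski's inequality,
$$\|b_t\|_{L^2}\le\beta\sum_{i,j}p_ip_j\|w_i(t)-w_j(t)\|_{L^2}\le2\delta(a^t-1)+\sigma\sqrt{2\eta\beta(a^{2t}-1)}.$$
Hence $\frac12\mathbb E\|b_t\|^2+\frac{\eta\beta}2V\le cB_m$ for $t<m$. Lemma 1 and the PL condition now give
$$\mathbb EF(\bar w(t+1))-F^*\le q\,(\mathbb EF(\bar w(t))-F^*)+(1-q)B_m .$$
Iterating proves the claim. ∎

**Lemma 3.** *Let $\nu_i=\delta_i+\sqrt{\eta\beta}\,\sigma_i$. If $m\le\tau$ and $\eta c\tau\ge1$, then*
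$$\|w_i(\tau)-w_i(m)\|_{L^2}\le\sqrt{8q^m\Delta_k/c}+4\eta\tau\nu_i .$$

*Proof.* We may assume $\nu_i>0$, by increasing $\delta_i$ and passing to the limit. Put $e_t=\mathbb EF(w_i(t))-F^*$ and $G_t=\|\nabla F(w_i(t))\|_{L^2}$. Lemma 1 with $b=\nabla F_i-\nabla F$ gives
$$\eta G_t^2\le2(e_t-e_{t+1})+\eta\nu_i^2. \tag{7}$$
Since $G_t^2\ge2ce_t$, it follows that $e_m\le q^m\Delta_k+\nu_i^2/(2c)$.

Let $y_t=(2ce_t+\nu_i^2)^{1/2}$, so that $\nu_i\le y_t\le(G_t^2+\nu_i^2)^{1/2}$. By (7),
$$\eta G_t\le\frac{\eta(G_t^2+\nu_i^2)}{y_t}\le\frac{y_t^2-y_{t+1}^2}{cy_t}+2\eta\nu_i\le\frac2c(y_t-y_{t+1})+2\eta\nu_i .$$
Sum over $m\le t<\tau$, using $y_m\le\sqrt{2cq^m\Delta_k}+\sqrt2\,\nu_i$, $y_\tau\ge\nu_i$ and $1/c\le\eta\tau$. This gives
$$\eta\sum_{t=m}^{\tau-1}G_t\le\sqrt{8q^m\Delta_k/c}+3\eta\tau\nu_i .$$
The terms $\nabla F_i-\nabla F$ add at most $\eta\tau\delta_i$ to the displacement. The martingale terms add at most $\eta\sqrt\tau\,\sigma_i\le\eta\tau\sqrt{\eta\beta}\,\sigma_i$. Together they add at most $\eta\tau\nu_i$. ∎

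*Proof of Theorem 1.* Applying Lemma 2 with $m=\tau$ in every round gives (3).

For (4), note that $B_m\le4\nu^2e^{2\eta\beta(m-1)}/c$. Let $m_0=\lceil\ln(36\kappa)/(\eta c)\rceil$ and $m=\min\{\tau,m_0\}$. Then
$$B_m\le\frac{4\nu^2}c\min\{e^{2\eta\beta\tau},(36\kappa)^{2\kappa}\}. \tag{8}$$
If $\tau\le m_0$, then (4) follows from (3) and (8).

Suppose $\tau>m_0$, so that $q^m\le1/(36\kappa)$ and $\eta c\tau\ge1$. Smoothness gives $\|\nabla F\|^2\le2\beta(F-F^*)$, and therefore
$$F(w')-F^*\le\Big(\sqrt{F(w)-F^*}+\sqrt{\beta/2}\,\|w'-w\|\Big)^2 .$$
Apply this with $w=\bar w(m)$ and $w'=\bar w(\tau)$. Minkowski's inequality and Lemmas 2 and 3 give
$$\sqrt{\Delta_{k+1}}\le(1+2\sqrt\kappa)\sqrt{q^m\Delta_k}+\sqrt{B_m}+\sqrt{8\beta}\,\eta\tau\nu .$$
Squaring, we obtain
$$\Delta_{k+1}\le18\kappa q^m\Delta_k+4B_m+32\beta\eta^2\tau^2\nu^2 .$$
The coefficient of $\Delta_k$ is at most $1/2$. Iterating and using (8) proves (4). ∎

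## Appendix B: A Lifting Lemma

The next lemma allows us to check the PL inequality only at the points that the algorithm visits.

**Lemma 4.** *There is a universal constant $C_0\ge1$ with the following property. Let $H:\mathbb R^d\to[0,\infty)$ be $L$-smooth and let $0<c\le L/C_0$. Then there is a $C_0L$-smooth function $F$ on $\mathbb R^{d+1}$ that satisfies Assumption 2 with $F^*=0$, such that $F(x,0)=H(x)$ for all $x$. Moreover, $\nabla F(x,0)=(\nabla H(x),0)$ whenever*
$$\|\nabla H(x)\|^2\ge C_0c\,H(x). \tag{9}$$

*Proof.* Dividing $H$ and $c$ by $L$, we may assume $L=1$.

*Construction.* Let $R(x)=H(x)-\min_y\{H(y)+\|y-x\|^2\}$. The minimizer $y(x)$ is unique and satisfies $x=y+\nabla H(y)/2$, so it is 2-Lipschitz in $x$. The minimum value has gradient $\nabla H(y(x))$, and hence $R$ is 3-smooth. The quadratic upper and lower bounds on $H(y)$ give
$$\|\nabla H\|^2/6\le R\le\|\nabla H\|^2/2. \tag{10}$$

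Let $\Lambda\ge1$ be a universal constant chosen below, and require $C_0>6\Lambda$. Put
$$A=H(x)+cz^2,\qquad Q=\Lambda cH(x)+z^2 .$$
Both functions are nonnegative and 2-smooth, and $Q\ge\Lambda cA$. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,\frac12]$ and to 0 on $[1,\infty)$. On $\Omega=\{A>0\}$, define
$$\zeta=z\,\chi(R/Q),\qquad U=\sqrt A+2\sqrt c\,\zeta .$$
Set $U=0$ outside $\Omega$, and let $F=U^2$. Note that $|U|\le3\sqrt A$.

*Smoothness.* All gradients below are locally Lipschitz on $\Omega$, and Hessian bounds are meant almost everywhere. Each $P\in\{A,Q,R\}$ is nonnegative and 3-smooth, so $\|\nabla P\|\le\sqrt{6P}$. Where $R\le Q$, the quotient rule therefore gives $\|\nabla(R/Q)\|\lesssim Q^{-1/2}$ and $\|\nabla^2(R/Q)\|\lesssim Q^{-1}$. Where $R>Q$, the function $\zeta$ vanishes. Since $|z|\le\sqrt Q$, we obtain
$$\|\nabla\zeta\|\le C_1,\qquad\|\nabla^2\zeta\|\le C_1Q^{-1/2}$$
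on $\Omega$, with $C_1$ independent of $\Lambda$. Also $\|\nabla\sqrt A\|\lesssim1$ and $\|\nabla^2\sqrt A\|\lesssim A^{-1/2}$. Consequently,
$$\|\nabla F\|\lesssim\sqrt A,\qquad\|\nabla^2F\|\lesssim1+\sqrt{cA/Q}\lesssim1 .$$
If $A(o)=0$, then $A(w)\le\|w-o\|^2$. Thus $\nabla F(o)=0$ and $\|\nabla F(w)\|\lesssim\|w-o\|$. This gives the Lipschitz bound for $\nabla F$ on segments that meet $\{A=0\}$, and the Hessian bound gives it on all other segments.

*The PL condition.* If $R<Q/2$, then $\zeta=z$ locally, so $\partial_zU=cz/\sqrt A+2\sqrt c\ge\sqrt c$. If $R\ge Q/2$, then (10) gives $\|\nabla H\|^2\ge Q\ge\Lambda cA$. Choosing $\Lambda=(4C_1+2)^2$, we get
$$\|\nabla_xU\|\ge\tfrac12\sqrt{\Lambda c}-2C_1\sqrt c=\sqrt c .$$
Hence $\|\nabla F\|^2\ge4cF$ everywhere. For fixed $x$, the continuous function $U$ is nonnegative at $z=0$ and tends to $-\infty$ as $z\to-\infty$. It therefore has a zero, and $F^*=0$.

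*Agreement with $H$.* Clearly $F(x,0)=H(x)$. If (9) holds and $H(x)>0$, then (10) gives $R>Q$ near $(x,0)$, so $F=H+cz^2$ there. If $H(x)=0$, both gradients vanish. ∎

## Appendix C: Proof of Theorem 2

The upper bound follows from (3), since $a^{2\tau-2}-1\lesssim\eta\beta(\tau-1)$. We prove the lower bound, assuming that the right side of (5) is positive.

**The global loss.** Let $L=\beta/(2C_0)$ and $\lambda=\eta L$, so that $\lambda\tau\le1/2$. Take $\kappa$ large enough that $C_0c\le L/6$. Put
$$r_1=\frac\eta{256}\big(\sqrt{\tau-1}\,\sigma+(\tau-1)\delta\big),\qquad r_2=\sqrt{\frac{\eta V}{8L}},\qquad r=\max\{r_1,r_2\},\qquad E=\frac{L^2r^2}{32C_0c}.$$
Then $E$ has the order of the right side of (5). For $x=(u,v,y)\in\mathbb R\times\mathbb R\times\mathbb R^n$, define
$$H(x)=E+\frac L2\|x\|^2-\frac L4u\|x\| .$$
The Hessian of $u\|x\|$ has norm at most 3, so $H$ is $2L$-smooth. Moreover, $\frac L4\|x\|^2\le H-E\le\frac{3L}4\|x\|^2$. The identity $\langle\nabla H,x\rangle=2(H-E)$ then gives $\|\nabla H\|\ge L\|x\|/2$. If $\|x\|\ge r/2$, we have
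$$C_0cH\le\frac{L^2r^2}{32}+\frac{L^2\|x\|^2}8\le\|\nabla H\|^2,$$
so (9) holds. Let $F$ be the $\beta$-smooth function given by Lemma 4.

**The data.** Since $p_i\delta_i\le\delta/2$, a greedy choice splits the clients into two groups, each with $\sum p_i\delta_i\ge\delta/4$. We can therefore choose $b_i\in[-\delta_i,\delta_i]$ with
$$\sum_{b_i>0}p_ib_i=\sum_{b_i<0}p_i|b_i|=\delta/4 .$$
Give client $i$ a private block of $D_i/2$ coordinates of $y$. For each $j$ in that block, it holds the two sample losses $F-b_iv\pm\sqrt{M_i}\,y_j$. Assumptions 1–4 hold. Start at $u=r_1$, $v=z=0$ and $y=r_2e_0$, where the coordinate $e_0$ belongs to no block. The initial gap does not depend on $n$ or $K$.

Fix $K$. Scale up all the $D_i$ until, with probability at least $1/2$, no coordinate is drawn twice during the run. We argue on this event. The noise vectors $\xi_i(t)$ then have norm $\sigma_i$, and they are orthogonal to each other and to $e_0$.

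**The dynamics.** We claim that every round starts with $z=0$, $u\ge r_1$ and $\|y\|\ge r_2$. Suppose this holds for the current round. As long as $z=0$, $u\ge0$ and $\|x\|\ge r/2$, a local step keeps $z=0$ and reads
$$x^+=\theta x+\frac\lambda4\|x\|e_u+\eta b_ie_v-\eta\xi_i,\qquad\theta=1-\lambda+\frac{\lambda u}{4\|x\|}\in[1-\lambda,1].$$
Any product of at most $\tau$ such factors $\theta$ is at least $1-\lambda\tau\ge1/2$. By induction on $t$, we get $u_i(t)\ge r_1/2$ and $\|y_i(t)\|\ge r_2/2$, so the formula applies throughout the round.

By orthogonality, the averaged $y$ satisfies
$$\|\bar y(\tau)\|^2\ge(1-2\lambda\tau)r_2^2+\tfrac14\eta^2\tau V=r_2^2 .$$
Orthogonality also gives $\|y_i(t)\|\ge\eta\sqrt t\,\sigma_i/2$. In one of the two groups we have $b_iv(0)\ge0$, and for those clients $|v_i(t)|\ge\eta t|b_i|/2$. Hence
$$\sum_ip_i\|x_i(t)\|\ge\max\Big\{\frac{\eta\sqrt t\,\sigma}2,\frac{\eta t\delta}8\Big\}\ge\frac\eta{16}(\sqrt t\,\sigma+t\delta).$$
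Since $\sum_{t<\tau}\sqrt t\ge\tau\sqrt{\tau-1}/2$ and $\sum_{t<\tau}t=\tau(\tau-1)/2$, it follows that
$$\bar u(\tau)\ge(1-\lambda\tau)r_1+\frac\lambda8\sum_{t<\tau}\sum_ip_i\|x_i(t)\|\ge r_1 .$$
This proves the claim. The final loss is thus $H(x)\ge E$ with probability at least $1/2$, and $\Delta_K\ge E/2$. ∎

## Appendix D: Proof of Theorem 3 and Remark 2

Suppose first that $\eta\beta\tau$ is bounded by a universal constant. An instance with smoothness $\beta'=1/(\eta\tau)<\beta$ is also admissible for $\beta$. Since $\tau\ge2$, Theorem 2 applied with $\beta'$ gives $\mathcal E\gtrsim\delta^2/c$ for large $\kappa$, which implies (6).

We may therefore assume that both $\eta\beta\tau$ and $\kappa$ are large. We prove the two terms of (6) separately.

### D.1 The quadratic term

For $x=(u,v)$, put $\phi=u-\|x\|/5$, $L=\beta/2$, $\lambda=\eta L\le1/2$ and $F=L\phi^2/2$. Away from the origin, both $\partial_u\phi$ and $\|\nabla\phi\|$ lie in $[\frac45,\frac65]$, and $\|\phi\nabla^2\phi\|\le\frac6{25}$. At the origin, $\nabla F=0$. Thus $F$ is $\beta$-smooth and satisfies the PL condition with constant $8\beta/25\ge c$.

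Let $F_1=F-\delta v$ and $F_2=F+\delta v$, and start at the origin. The two trajectories are mirror images, so every round starts with $v=0$. Client 1 takes the step $x^+=x-\lambda\phi\nabla\phi+\eta\delta e_v$. The inequality $\phi^+\ge\phi+(u^+-u)-\|x^+-x\|/5$ gives
$$\phi^+\ge\begin{cases}(1-\frac{36}{25}\lambda)\phi-\eta\delta/5,&\phi\ge0,\\[2pt](1-\frac\lambda2)\phi-\eta\delta/5,&\phi<0.\end{cases}$$
If a round starts with $u\ge0$, then $\phi\ge-2\delta/(5L)$ throughout that round. For $v\ge0$, it follows that
$$v^+=v+\frac{\lambda\phi v}{5\|x\|}+\eta\delta\ge v+\frac{23}{25}\eta\delta ,$$
where the middle term is read as zero at the origin. For $\eta\beta\tau\ge10$, the round therefore ends with
$$u\ge\frac v5-\frac{2\delta}{5L}\ge\frac{\eta\tau\delta}{10}.$$
The average is $(u,0)$, where $F=4\beta u^2/25$. By induction, $\Delta_K\ge\beta\eta^2\tau^2\delta^2/625$ for every $K\ge1$.

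### D.2 One round on a ridge

Let $L=\beta/(C_0C_2+1)$, where $C_2\ge1$ is the universal constant found in D.3, and put $\lambda=\eta L$. Let $n$ be the largest real number with
$$n\ln n\le\lambda\tau,\qquad n\le L/(C_0c). \tag{11}$$
Then $n\ge192$ and $n\ln n\gtrsim\min\{\eta\beta\tau,\kappa\ln\kappa\}$. Put $\gamma=L/n\ge C_0c$ and $\gamma'=L/(n-1)$, and define
$$H_0(u,v)=\begin{cases}\frac\gamma2u^2-\frac L2v^2,&n|v|\le u,\\[2pt]\frac{\gamma'}2(u-|v|)_+^2,&\text{otherwise.}\end{cases}$$
Values and gradients agree on the boundaries between the pieces. Checking each piece shows that $H_0$ is $L$-smooth and that
$$0\le H_0\le\tfrac\gamma2u_+^2,\qquad\|\nabla H_0\|^2\ge2\gamma H_0. \tag{12}$$

Let $\psi$ be the odd function with $\psi'(v)=(\delta-L|v|)_+$. We describe a gradient descent trajectory $(u_t,v_t)$ of $H_0-\psi(v)$. The corresponding trajectory of $H_0+\psi(v)$ is $(u_t,-v_t)$. Put $m=\lceil\ln n/(4\eta\gamma)\rceil$. Since $\eta\gamma\tau\ge\ln n$ and $\eta\gamma\le1/192$, we have $\eta\gamma(\tau-m)\ge1$.

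*The first $m$ steps.* Define
$$v_0=0,\qquad v_{t+1}=v_t+\eta\max\{Lv_t,\delta\}\quad(t<m),\qquad u_t=nv_m(1-\eta\gamma)^{t-m}\quad(t\le m).$$
These points satisfy $nv_t\le u_t$, so they are indeed the iterates started from $(u_0,0)$. Bounding the maximum below by the mean gives
$$v_m\ge\frac\delta L\big((1+\lambda/2)^m-1\big)\ge\frac\delta L\big(e^{\lambda m/4}-1\big)\ge\frac\delta{2L}n^{n/16}\ge\frac\delta L. \tag{13}$$
Each step decreases $u$ by at least $\eta\gamma u_m=\eta Lv_m$ and increases $v$ by at most that amount. Thus $u_t+v_t$ is nonincreasing.

*The remaining steps.* From time $m$ on, $\psi'(v_t)=0$ and the second formula for $H_0$ applies. The sum $u_t+v_t$ stays constant, while $u_t-v_t$ is multiplied at each step by $1-2\eta\gamma'\in[e^{-6\eta\gamma},e^{-2\eta\gamma}]$.

Write $\ell=v_\tau$. Then $\ell\ge(1-e^{-2})u_m/2\ge u_m/3$. Also $u_m\ge e^{-2\eta\gamma m}u_0\ge u_0/(2\sqrt n)$. Finally, $\partial_uH_0$ is at least $Lv_m$ up to time $m$, and afterwards it is proportional to $u_t-v_t$. For $0\le t\le\tau$, we conclude that
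$$\gamma u_0^2\le36L\ell^2,\qquad u_\tau+\ell\le u_t+v_t\le u_0,\qquad\|\nabla H_0(u_t,v_t)\|\ge G:=Lv_me^{-6\eta\gamma\tau}. \tag{14}$$

### D.3 Repeating the round

The average $(u_\tau,0)$ is separated from both trajectories, so we can place the start of a new ridge there.

Let $P=u_0-u_\tau$ and $\omega(u,v)=u+\sqrt{v^2+\ell^2/16}$. By (14), $\omega$ lies in $[u_\tau+\ell,u_0+\ell/4]$ on both trajectories. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 near this interval and is supported in $(u_\tau+\ell/2,u_0+\ell/2)$, with $|\chi'|\lesssim1/\ell$ and $|\chi''|\lesssim1/\ell^2$. Put $E=G^2/(2C_0c)$ and
$$H(u,v)=E+\sum_{j\in\mathbb Z}\chi\big(\omega(u+jP,v)\big)\,H_0(u+jP,v).$$
The summands have disjoint supports, and $H$ is $P$-periodic in $u$.

On the support of the term $j=0$ we have $u\le2u_0$. By (12) and (14), $H_0\le72L\ell^2$ there, and hence $\|\nabla H_0\|\le\sqrt{2LH_0}\le12L\ell$. Also $\|\nabla\omega\|\le\sqrt2$ and $\|\nabla^2\omega\|\le4/\ell$. The product rule shows that $H$ is $C_2L$-smooth, with $C_2$ independent of all parameters.

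Near both trajectories, $H=E+H_0$. At their points, (12) and (14) give
$$\|\nabla H\|^2\ge\gamma H_0+G^2/2\ge C_0cH .$$
By periodicity, (9) also holds at all their translates by multiples of $P$.

Let $F$ be given by Lemma 4, and put $F_1=F-\psi(v)$ and $F_2=F+\psi(v)$. Assumptions 1–4 hold. Started at $(u_0,0,0)$, the clients follow the trajectories of D.2, and their average is $(u_0-P,0,0)$. Every later round is a translate of the first. Hence, for all $K$,
$$\Delta_K=E+\gamma u_0^2/2 .$$

One of the inequalities in (11) is an equality. If it is the first, then $G=Lv_mn^{-6}$. If it is the second, then $\gamma=C_0c$ and $\gamma u_0^2/2\ge L^2v_m^2/(2C_0c)$. In either case, (13) and $n\ge192$ give
$$\Delta_K\ge\frac{L^2v_m^2n^{-12}}{2C_0c}\ge\frac{\delta^2}{8C_0c}\,n^{n/16}.$$
This is the first term of (6). ∎

### D.4 Proof of Remark 2

Let $\kappa\ge6$ and $\delta>0$. Take $F=H_0$ with $L=\beta/2$ and $n=\kappa/2$, so that $\gamma=c$, and use the client losses $F\mp\psi(v)$. By (12), this instance is admissible without lifting.

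Follow the trajectory of D.2 with $m=\lfloor\tau/4\rfloor$, where $\tau$ is large enough that $v_m\ge\delta/L$. Since $u_\tau\ge u_m/2$,
$$\Delta_1\ge cu_m^2/8=q^{2m}\Delta_0/4 .$$
Thus $q^\tau\Delta_0=o(\Delta_1)$ as $\tau\to\infty$. On the other hand, $u_m=nv_m$ grows exponentially in $\tau$, and hence so does $\Delta_1-q^\tau\Delta_0$. ∎

## Appendix E: Proof of Theorem 4

We have $V=\sum_i\alpha_i^2/s_i$ and $\sigma=\sum_i\alpha_i/\sqrt{s_i}$. Both are convex and decreasing in each $s_i$. The Karush–Kuhn–Tucker conditions show that $s'$ minimizes $V$ and $s''$ minimizes $\sigma$ over the continuous relaxation of (1).

Their midpoint lies in that relaxation, so $\hat s$ is feasible. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $\hat s_i\ge\max\{s_i',s_i''\}/4$. Hence $V(\hat s)\le4V(s')$ and $\sigma(\hat s)^2\le4\sigma(s'')^2$. Theorem 2 then gives $\mathcal E(\hat s)\lesssim\mathcal E(s)$ for every feasible $s$.

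For the last claim, take $\delta=0$, $\tau\ge2$ and $\eta\beta\tau=1$. Since $V\le\sigma^2$, (5) becomes $\mathcal E\asymp\eta\beta\sigma^2/c$. Let $N=n^2+1$ for an integer $n$, with $\alpha_1=1$ and $\alpha_i=n^{-3}$ for $i>1$. Let $S$ be a multiple of $2n^2(n+1)$, and let $\bar s_i=S$. The proportional assignment is integral and has
$$\sigma^2=\frac1S\Big(\sum_i\sqrt{\alpha_i}\Big)^2\sum_i\alpha_i\ge\frac nS .$$
The feasible assignment with $s_1=S/2$ and $s_i=S/(2n^2)$ for $i>1$ has $\sigma^2=8/S$. The ratio of the two floors is therefore $\gtrsim n\asymp\sqrt N$. ∎
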